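\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\dep}{\mathrel{\not\!\perp\!\!\!\perp}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hg}{\mathcal{H}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\Up}{\mathcal{U}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\R}{\mathbf{R}}
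\newcommand{\Sb}{\mathbf{S}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\MB}{\operatorname{MB}}
\newcommand{\fa}{\operatorname{fa}}
\newcommand{\pa}{\operatorname{pa}}

\title{The Exact Worst-Case Order of Faithfulness\\ for Markov Random Field Edges via Treewidth Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint-based Markov blanket discovery relies on neighbouring variables being dependent given some small conditioning set. The recent $k$-order relaxation of faithfulness lets this set contain $k$ variables, but leaves open how large $k$ has to be. We answer this question for the edges of discrete Markov random fields, in the worst case over all finite state spaces. The number of conditioning variables needed to reveal an edge is exactly a rooted bramble number, a local form of treewidth. Hence order $t-1$ suffices on graphs of treewidth $t$, while positive pairwise fields on planar graphs with $n$ vertices can need order $\sqrt{n-2}$. The lower bound comes from a complete classification: for positive distributions, the possible families of conditioning sets that make two given variables independent are exactly the zero sets of an explicit linear space of functions. Finally, we give an algorithm for positive fields with bounded state spaces and bramble numbers, edge strengths at least $\alpha$, and low-order marginals bounded away from zero. It recovers every Markov blanket in polynomial time from $O(n\log n/\alpha^2)$ samples, which is optimal up to the logarithm. It needs neither faithfulness, nor small separators, nor a bound on the degree or total interaction weight of a vertex.
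\end{abstract}

\section{Introduction}\label{sec:intro}

Markov blanket (MB) discovery asks for the variables that shield a target $Y$ from all others, given only a sample from the joint distribution. Constraint-based methods such as Grow and Shrink \citep{margaritis} look for them with conditional independence tests. To infer from an independence that an edge is absent, these methods assume faithfulness, which says that every independence is due to a separation in the graph. Parity relations violate this assumption, and near violations can fill much of the parameter space \citep{uhler}.

One repair is to search for extra conditioning variables that expose a hidden dependence. \citet{marx} allow one such variable. \citet{lee} allow $k$ of them, which covers parity on $k+2$ variables. They combine this \emph{$k$-order faithfulness} with a bound on the size of separators to obtain the algorithm kOMB. Its cost is exponential in $k$, and they leave open how to choose $k$ in advance.

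Behind this lies a question about the graph alone: \emph{how large must $k$ be so that no distribution can hide an edge from all conditioning sets of size at most $k$?} At such an order, the dependence that the search looks for follows from the Markov property and need not be assumed. Parity suggests that the answer is set by the largest interaction. Cancellation of paths suggests that it is the number of vertices needed to block all other paths between the two endpoints. For Markov random fields (MRFs) the first guess can be arbitrarily too small, and the second arbitrarily too large.

\paragraph{Contributions}
All variables in this paper have finite state spaces. Our upper bounds on the order hold for every choice of state spaces. The matching lower bounds for MRFs use large state spaces that depend on the graph.

In Section~\ref{sec:order} we first classify the faithfulness violations of one pair of variables in a positive MRF (Theorem~\ref{thm:class}). We then show that the worst-case order needed to reveal an edge is exactly its rooted bramble number (Theorem~\ref{thm:order}). In particular, a minor-closed class of graphs has bounded order if and only if it has bounded treewidth. We also find the worst-case order when the dependence must survive all further conditioning, as the full assumption of \citet{lee} demands, and the worst-case strength of the dependence at each order.

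In Section~\ref{sec:algo} we turn the upper bound into an MB discovery algorithm, SweepMB, for positive MRFs with bounded bramble numbers. It needs lower bounds on edge strengths and on low-order marginal probabilities, but neither $k$-order faithfulness nor bounded separators.

\section{Markov Random Fields and Witnesses}\label{sec:prelim}

Let $\pr$ be a distribution over a set $\V$ of $n$ variables, each with a reference state $0$. For $\A\subseteq\V$ and a configuration $\vv$ of $\V$, write $p_{\A}(\vv)=\pr(\A=\vv_{\A})$. We identify a variable with its singleton, and in subscripts we write unions by juxtaposition. The bracket $[\,\cdot\,]$ is $1$ if the statement inside holds and $0$ otherwise. Unless stated otherwise, $\G$ is an undirected graph on $\V$, and $N(\A)$ is the set of vertices outside $\A$ with a neighbour in $\A$.

\begin{assumption}[Global Markov Property]\label{as:markov}
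The distribution $\pr$ is \emph{Markov} to $\G$: for disjoint $\A,\B,\Sb$, we have $\A\ind\B\mid\Sb$ whenever $\Sb$ separates $\A$ from $\B$ in $\G$.
\end{assumption}

Most statements concern a fixed pair of distinct variables $X,Y$. We always write
\[
\W=\V\setminus\{X,Y\},\qquad \Hg=\G[\W],\qquad \partial\Cb=N(\Cb)\cap\W .
\]
A distribution is \emph{positive} if every configuration has positive probability. It is \emph{pairwise} if it is proportional to a product of functions of single vertices and single edges of $\G$. A positive distribution has a unique \emph{minimal graph} to which it is Markov, and $XY$ is an edge of this graph exactly when $X\dep Y\mid\W$ \citep{lauritzen}. The Markov blanket $\MB(Y)$ is the set of neighbours of $Y$ in the minimal graph.

\begin{definition}[Witness]
A set $\Z\subseteq\W$ is a \emph{witness} for the pair $X,Y$ if $X\dep Y\mid\Z$. Its \emph{order} is $|\Z|$. A witness is \emph{stable} if all its supersets in $\W$ are witnesses.
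\end{definition}

The assumption of \citet[Assumption 2]{lee} says that if $\Sb$ does not separate $X$ from $Y$, then some $\Z$ with $|\Z|\le k$ makes $\Z\cup\Sb'$ a witness for all $\Sb'\subseteq\Sb$. For an edge, the weakest case $\Sb=\emptyset$ asks for a witness of order at most $k$. The strongest case $\Sb=\W$ asks for a stable one. We determine the worst-case order in both cases.

\begin{definition}[Conditional Log Odds Ratio]
For a function $g$ of the configuration $\vv=(x,y,\ww)$, let
\[
\Delta g(\vv)=g(x,y,\ww)-g(x,0,\ww)-g(0,y,\ww)+g(0,0,\ww).
\]
For positive $\pr$ and $\Z\subseteq\W$, let $F_{\Z}=\Delta\log p_{XY\Z}$ and $\|F_{\Z}\|=\max_{\vv}|F_{\Z}(\vv)|$.
\end{definition}

Thus $X\ind Y\mid\Z$ if and only if $F_{\Z}=0$. Note that $\Delta g=0$ whenever $g$ does not depend on $x$ or does not depend on $y$.

\section{Hidden Edges and Existing Bounds}\label{sec:examples}

In Bayesian networks, parity is the worst case. Write $\pa(U)$ for the parents of $U$ and $\fa(U)=U\cup\pa(U)$ for its family.

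\begin{proposition}[Order in Bayesian Networks]\label{prop:dag}
Suppose that $X$ and $Y$ lie in a common family of a directed acyclic graph, and that the largest such family has $k+2$ members. Every distribution that factorises over this graph and has $X\dep Y\mid\W$ has a witness of order at most $k$. Some such distribution has no smaller witness.
\end{proposition}

The proofs for this section and the next are in Appendix~\ref{apx:proofs}. MRFs behave differently, as two examples show. A \emph{spin} is a variable with values $\pm1$.

\begin{example}[Pairwise Interactions That Imitate Parity]\label{ex:k4}
Let $X,Y$ be spins, and let $A=(A_1,A_2)$ and $B=(B_1,B_2)$ be two variables that each consist of two spins. Couple $X$ to $Y$ directly and through the three Ising chains
\[
X-A_1-Y,\qquad X-B_1-Y,\qquad X-A_2-B_2-Y .
\]
Choose the couplings so that the direct edge adds $1$ to the log odds ratio of $X$ and $Y$, and the unobserved chains add $-1$, $-1$ and $1$. A chain with an observed spin adds nothing. The log odds ratio given $\Z$ is therefore
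\[
1-[A\notin\Z]-[B\notin\Z]+[A\notin\Z][B\notin\Z]=\bigl[\Z=\{A,B\}\bigr].
\]
The only witness is $\{A,B\}$, just as for parity on four variables.
\end{example}

\begin{example}[Many Paths, but Order One]\label{ex:book}
Let $XY$ be an edge and let $\W=\{U_1,\dots,U_m\}$, where each $U_i$ is adjacent to $X$ and $Y$ only. Blocking all other paths takes $m$ vertices. Yet the $U_i$ are independent given $X$ and $Y$, so every positive Markov distribution satisfies
\[
F_{\W}=F_{\emptyset}+\sum_{i=1}^m\bigl(F_{U_i}-F_{\emptyset}\bigr).
\]
If $F_{\W}\ne0$, there is a witness of order at most one.
\end{example}

The known general bound comes from blocking the other paths, after which the odds ratio is collapsible \citep{whittemore}. This idea underlies the algorithms of \citet{bms} and \citet{wu}. Other results remove faithfulness for special families. \citet{becker} show that it holds automatically for binary and Gaussian models whose minimal graph is a tree, and \citet{soh} learn unfaithful Gaussian models with small separators. When faithfulness is assumed, the size of the tests needed to learn a graph is its maximum pairwise connectivity \citep{korhonen}. We know of no earlier determination of the worst-case order of a witness on an arbitrary graph.

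\section{The Exact Order of an Edge}\label{sec:order}

In Example~\ref{ex:k4}, each connected set of vertices between $X$ and $Y$ carries its own contribution. The next definitions make this precise.

\begin{definition}[Connectors, Cuts and Brambles]
A \emph{connector} is a nonempty set $\Cb\subseteq\W$ that is connected in $\Hg$ and has $X,Y\in N(\Cb)$. A set $\Z\subseteq\W$ \emph{covers} a family of sets if it meets every member. A \emph{cut} is a cover of all connectors, and $c(X,Y)$ is the least size of a cut.

Two sets \emph{touch} if they intersect or are joined by an edge. A \emph{bramble} is a family of pairwise touching connectors. The \emph{rooted bramble number} $b(X,Y)$ is the least $k$ such that every bramble has a cover of size at most $k$.
\end{definition}

We have $b(X,Y)\le c(X,Y)$, and $c(X,Y)$ is at most the degree of either variable. In Example~\ref{ex:book} with $m\ge1$, the two numbers are $1$ and $m$.

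Let $\Lin$ be the linear space of all functions on the subsets of $\W$ that have the form
\begin{equation}\label{eq:space}
f(\Z)=J+\sum_{\text{connectors }\Cb}w_{\Cb}\,[\Cb\cap\Z=\emptyset].
\end{equation}
Here $J$ and the $w_{\Cb}$ are real numbers, and we require $J=0$ if $X$ and $Y$ are not adjacent. Note that $J=f(\W)$.

\begin{theorem}[Classification of Violations]\label{thm:class}
Fix $\G$, $X$ and $Y$.
\begin{enumerate}
\item[(i)] If $\pr$ is positive and Markov to $\G$, then for every $\vv$ the function $\Z\mapsto F_{\Z}(\vv)$ lies in $\Lin$.
\item[(ii)] There are finite state spaces and a nonzero $\{0,1\}$-valued function $h$ of the configuration with the following property. For every $f\in\Lin$, some positive pairwise distribution Markov to $\G$ has $F_{\Z}=f(\Z)\,h$ for all $\Z\subseteq\W$. Its minimal graph contains every edge of $\G$ other than $XY$, and contains $XY$ exactly when $f(\W)\ne0$.
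\item[(iii)] A family of subsets of $\W$ equals $\{\Z:X\ind Y\mid\Z\}$ for some positive distribution Markov to $\G$, on some finite state spaces, if and only if it is the zero set of a function in $\Lin$.
\end{enumerate}
\end{theorem}

So any pattern of independencies between two variables of a positive MRF, parity included, can also be produced by cancellation in a pairwise model on the same graph. Moreover, whether the statements $X\ind Y\mid\Z_1,\dots,X\ind Y\mid\Z_r$ imply $X\ind Y\mid\Z$ for all positive Markov distributions can be decided by Gaussian elimination on a matrix of exponential size. By contrast, the general implication problem for conditional independence is undecidable \citep{li}.

Part (i) is related to the path decompositions of \citet{wermuth} and \citet{jones}, and to the fact that the information measure of an MRF is supported on connected sets \citep{yeung}. Part (ii) stores many coordinates at each vertex, as in the product constructions of \citet{geiger}.

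We next generalise the identity of Example~\ref{ex:book}.

\begin{definition}[Sweep]
Let $U_1,\dots,U_m$, with $m\ge0$, be distinct vertices of $\W$ that together form a cut. Let $\Cb_i$ be the component of $\Hg-\{U_1,\dots,U_{i-1}\}$ that contains $U_i$, and let $\Sb_i=\partial\Cb_i$. The sequence is a \emph{$k$-sweep} if $|\Sb_i|\le k-1$ for all $i$.
\end{definition}

\begin{lemma}[Sweep Identity]\label{lem:sweep}
Let $\pr$ be Markov to $\G$, let $\Z$ be a cut, and let $U_1,\dots,U_m$ be a $k$-sweep. If $X\dep Y\mid\W$, then $\Z$ is a witness, and so is at least one of the sets $\emptyset$, $\Sb_i$, $\Sb_i\cup U_i$. If $\pr$ is positive, then $F_{\W}=F_{\Z}$ and
\begin{equation}\label{eq:sweep}
F_{\W}=F_{\emptyset}+\sum_{i=1}^m\bigl(F_{\Sb_iU_i}-F_{\Sb_i}\bigr).
\end{equation}
\end{lemma}

Our main result says that a sweep is the only possible reason for a small witness to be guaranteed, and that a bramble is the only obstruction.

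\begin{theorem}[Exact Order]\label{thm:order}
Let $XY$ be an edge of $\G$ and let $k\ge0$. With distributions ranging over all finite state spaces, the following are equivalent.
\begin{enumerate}
\item[(a)] $b(X,Y)\le k$.
\item[(b)] There is a $k$-sweep.
\item[(c)] Every distribution Markov to $\G$ with $X\dep Y\mid\W$ has a witness of order at most $k$.
\item[(d)] Every positive pairwise distribution with minimal graph $\G$ has a witness of order at most $k$.
\end{enumerate}
Moreover, for every bramble there is a distribution as in (d) whose witnesses are exactly the covers of that bramble.
\end{theorem}

Statement (c) does not assume positivity. Its equivalence with (d) shows that zeros and high-order interactions do not raise the worst-case order. Statements (a) and (b) do not involve the edge $XY$, so they are also equivalent for non-adjacent pairs.

\begin{corollary}[Treewidth]\label{cor:tw}
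\leavevmode
\begin{enumerate}
\item[(i)] Every pair has $b(X,Y)\le\tw(\G)$, and every edge has $b(X,Y)\le\tw(\G)-1$.
\item[(ii)] If $\W\neq\emptyset$ and both $X$ and $Y$ are adjacent to all of $\W$, then $b(X,Y)=\tw(\Hg)+1$.
\item[(iii)] For each $m\ge1$, some planar graph on $m^2+2$ vertices has an edge with $b(X,Y)=m$.
\item[(iv)] In a minor-closed class of graphs, $b$ is bounded over all edges if and only if the treewidth is bounded.
\end{enumerate}
\end{corollary}

The order $k$ that was designed for parity on $k+2$ variables therefore reveals the edges of every positive MRF whose minimal graph has treewidth $k+1$, whatever its degrees. Stable witnesses are more expensive.

\begin{corollary}[Stable Witnesses]\label{cor:stable}
Let $XY$ be an edge of $\G$. If $\pr$ is Markov to $\G$ and $X\dep Y\mid\W$, then every cut is a stable witness. Some positive pairwise distribution with minimal graph $\G$ has no other stable witnesses. The worst-case order of a stable witness is thus $c(X,Y)$.
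\end{corollary}

In Example~\ref{ex:book}, the full assumption of \citet{lee} can thus require $k=m$. Their assumption also concerns pairs that are connected but not adjacent. For these no order suffices in the worst case, as $f=0$ in Theorem~\ref{thm:class} shows.

The shrink phase of kOMB uses witnesses inside the blanket, and with hidden variables a witness must be observed. Both situations restrict the witness to a given set.

\begin{corollary}[Restricted Witnesses]\label{cor:restricted}
Let $XY$ be an edge of $\G$ and let $\Ob\subseteq\W$. Every distribution Markov to $\G$ with $X\dep Y\mid\W$ has a witness of order at most $k$ inside $\Ob$ if and only if every bramble has a cover of size at most $k$ inside $\Ob$.
\end{corollary}

With finite samples, a very weak dependence is as harmful as an independence. For an edge $XY$, let $\mu_k$ be the infimum of $\max_{|\Z|\le k}\|F_{\Z}\|/\|F_{\W}\|$ over all positive distributions Markov to $\G$ with $F_{\W}\ne0$. This is the fraction of the edge's log odds ratio that is certain to be visible at order $k$.

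\begin{corollary}[Worst-Case Margin]\label{cor:margin}
The margin is the value of a linear program,
\[
\mu_k=\min\Bigl\{\max_{|\Z|\le k}|f(\Z)|\;:\;f\in\Lin,\ f(\W)=1\Bigr\}.
\]
It is $0$ for $k<b(X,Y)$, at least $1/(2n-3)$ for $k\ge b(X,Y)$, and $1$ for $k\ge c(X,Y)$. In Example~\ref{ex:book}, $\mu_k=k/(2m-k)$ for $1\le k\le m$.
\end{corollary}

Raising $k$ can therefore strengthen the guaranteed signal even after a witness is certain to exist.

\section{SweepMB: Markov Blankets Without Faithfulness}\label{sec:algo}

Identity~\eqref{eq:sweep} holds for edges and non-edges alike. It computes the outcome of a test of order $n-2$ from tables on $k+2$ variables, even when no small set separates $X$ from $Y$. The difficulty is that the sweep depends on the unknown graph. We work under two assumptions, with known $k\ge1$ and $0<\alpha\le1$.

\begin{assumption}[Bounded Bramble Numbers]\label{as:bramble}
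The distribution $\pr$ is positive, each variable has at most $q$ states, and every pair has $b(X,Y)\le k$ in the minimal graph $\G$.
\end{assumption}

This covers all graphs of maximum degree at most $k$ and all graphs of treewidth at most $k$. The bound on $b$ cannot be weakened if a pair is to be decided from its own odds ratios of order at most $k$. Indeed, if $b(X,Y)>k$, then Theorems~\ref{thm:class} and~\ref{thm:order} give two distributions whose minimal graphs differ exactly in $XY$, and both have $F_{\Z}=0$ for all $|\Z|\le k$.

Call a configuration \emph{sparse} for the pair $X,Y$ if at most $k$ variables of $\W$ are in a nonzero state. The \emph{strength} of the pair is the maximum of $|F_{\W}(\vv)|$ over sparse $\vv$. For an Ising model it is four times the absolute coupling. Under Assumption~\ref{as:bramble} every edge has positive strength (Appendix~\ref{apx:correct}), so the next assumption always holds for some $\alpha,\gamma>0$.

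\begin{assumption}[Non-Degeneracy]\label{as:nondeg}
Every edge of $\G$ has strength at least $\alpha$, and every joint state of at most $3k+4$ variables has probability at least $\gamma$.
\end{assumption}

\subsection{The Algorithm}

SweepMB first learns the components of $\G-\Sb$ for every small $\Sb$, and then builds a sweep from them. \citet{narasimhan} and \citet{chechetka} use the same two phases to find a thin junction tree that approximates $\pr$, although they do not recover the edge set.

By Corollary~\ref{cor:margin}, a given edge may show only about a $1/n$ fraction of its strength at low order. To find components, however, it is enough to see one edge across each partition. Some such edge always has a margin that does not depend on $n$.

\begin{lemma}[A Visible Edge Across Every Partition]\label{lem:cross}
Under Assumption~\ref{as:bramble}, let $\Sb\subseteq\V$, and divide $\V\setminus\Sb$ into two parts with at least one edge of $\G$ between them. Then there are an edge $XY$ between the parts and a set $\Z\subseteq\W\setminus\Sb$ with $|\Z|\le2k$ such that
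\[
\|F_{\Sb\Z}\|\ge\frac{\|F_{\W}\|}{8k+7}.
\]
\end{lemma}

\begin{lemma}[Finding a Sweep]\label{lem:find}
There is a deterministic procedure \emph{find\_sweep} with the following guarantee. Given a pair with $b(X,Y)\le k$ and the components of $\G-\Sb$ for all $|\Sb|\le k+2$, it returns a $k$-sweep and its sets $\Sb_i$ in time $n^{O(k)}$.
\end{lemma}

Algorithm~\ref{alg:main} combines the two lemmas. There, $\hat F$ is $F$ computed from empirical frequencies. The algorithm reports failure if a frequency that it needs is zero or if no sweep is found. The proofs for this subsection are in Appendix~\ref{apx:correct}.

\begin{algorithm}[t]
\caption{SweepMB}\label{alg:main}
\KwIn{a sample, the target $Y$, and $k$, $\alpha$}
\KwOut{an estimate $\mathbf{M}$ of $\MB(Y)$}
$\tau\gets\alpha/(16k+16)$, \ $\mathbf{M}\gets\emptyset$\;
\ForEach{$\Sb\subseteq\V$ with $|\Sb|\le k+2$}{
  $\Gamma_{\Sb}\gets$ the graph on $\V\setminus\Sb$ that joins a pair when it has $\|\hat F_{\Sb\Z}\|>\tau$ for some set $\Z$ of at most $2k$ further variables\;
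}
\ForEach{$X\in\V\setminus Y$}{
  $(U_i,\Sb_i)_{i\le m}\gets$ \emph{find\_sweep}$(X,Y)$, using the components of $\Gamma_{\Sb}$ for those of $\G-\Sb$\;
  $\tilde F\gets\hat F_{\emptyset}+\sum_{i\le m}(\hat F_{\Sb_iU_i}-\hat F_{\Sb_i})$\;
  \If{$|\tilde F(\vv)|>\alpha/2$ for some sparse $\vv$}{add $X$ to $\mathbf{M}$\;}
}
\Return{$\mathbf{M}$}\;
\end{algorithm}

\begin{theorem}[Correctness of Algorithm~\ref{alg:main}]\label{thm:algo}
Suppose that Assumptions~\ref{as:bramble} and~\ref{as:nondeg} hold, and let $0<\delta<1$. Suppose that the sample consists of
\[
N\ge 2\cdot10^5\,\frac{(n+k^2)\,\Lambda}{\gamma\alpha^2},\qquad \Lambda=\log\frac{4(nq)^{3k+4}}{\delta},
\]
independent draws from $\pr$. Then with probability at least $1-\delta$, SweepMB returns $\MB(Y)$ for all targets $Y$ simultaneously.
\end{theorem}

\subsection{Computational and Sample Complexity of SweepMB}

For fixed $k,q,\gamma,\delta$, Theorem~\ref{thm:algo} uses $O(n\log n/\alpha^2)$ samples. The factor $n$ is necessary, as we prove in Appendix~\ref{apx:complex}.

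\begin{proposition}[Complexity of SweepMB]\label{prop:complex}
SweepMB uses $N(nq)^{O(k)}$ arithmetic operations and logarithms. Conversely, let $k=q=2$, let $\gamma$ be a sufficiently small absolute constant, and let $n\ge4$ be even. Any method that returns $\MB(Y)$ with probability at least $2/3$ for all distributions satisfying Assumptions~\ref{as:bramble} and~\ref{as:nondeg} needs $N\ge(n-2)/(2\alpha^2)$.
\end{proposition}

General MRF learners such as that of \citet{klivans} have sample bounds that are logarithmic in $n$ but exponential in the total interaction weight at a vertex. They are preferable when that weight is bounded. In the models behind Proposition~\ref{prop:complex} it is linear in $n$.

\section{Conclusion}

Over all finite state spaces, the worst-case order needed to reveal an edge of an MRF is its rooted bramble number, and the order needed to reveal it stably is its cut number. A bound on treewidth therefore gives a value of $k$ at which a witness must exist, while a bound on the size of the interactions does not. The identity behind the upper bound also recognises non-edges. This gives MB discovery without faithfulness for non-degenerate positive MRFs with bounded bramble numbers.

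We have not determined the exact order for a fixed small state space, such as binary variables, where it may be below $b(X,Y)$. Theorem~\ref{thm:class} concerns undirected graphs, and we do not classify the violations in Bayesian networks. Finally, SweepMB is a theoretical algorithm. We have neither optimised its constants nor evaluated it on data.

\appendix

\section{Tree Decompositions}\label{apx:td}

A \emph{tree decomposition} of $\Hg$ is a tree $T$ with a bag $\B_t\subseteq\W$ at each node, such that every vertex and every edge lies in some bag, and the nodes whose bags contain a given vertex form a subtree. The treewidth is one less than the least possible size of the largest bag. We use two standard facts. The nodes whose bags meet a connected set form a subtree. If $s$ lies on the path from $t$ to $t'$, then $\B_s$ meets every path of $\Hg$ from $\B_t$ to $\B_{t'}$.

Call a family $\Up$ of nonempty connected sets of $\Hg$ \emph{closed} if it contains every connected superset of each of its members. The connectors form a closed family. A \emph{$(k,\Up)$-decomposition} is a tree decomposition of $\Hg$ in which each node is labelled \emph{small} or \emph{free}, subject to three rules:
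\begin{itemize}
\item there is a small node, and every small node has a bag of size at most $k$;
\item every free node $t$ is a leaf whose neighbour $t'$ is small;
\item the \emph{interior} $\B_t\setminus\B_{t'}$ of a free node contains no member of $\Up$.
\end{itemize}
A vertex in the interior of a free node lies in no other bag.

The next lemma is a rooted form of the duality theorem of \citet{st}. Its proof adapts those of \citet{bellenbaum} and \citet{mazoit}.

\begin{lemma}[Rooted Duality]\label{lem:duality}
Let $\Up$ be closed. If every pairwise touching subfamily of $\Up$ has a cover of size at most $k$, then there is a $(k,\Up)$-decomposition.
\end{lemma}

\begin{proof}
Suppose not. Choose an inclusion-minimal closed family $\Br\subseteq\Up$ for which there is no $(k,\Br)$-decomposition. No set $\Z$ of size at most $k$ covers $\Br$, since otherwise a small bag $\Z$ and a free bag $\W$ would form one. By hypothesis, $\Br$ therefore has two members $\Cb_1,\Cb_2$ that do not touch. We may take both to be inclusion-minimal in $\Br$.

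For $i=1,2$, the family $\Br\setminus\{\Cb_i\}$ is closed, so there is a $(k,\Br\setminus\{\Cb_i\})$-decomposition $T_i$. It is not a $(k,\Br)$-decomposition, so $\Cb_i$ lies in the interior of a free node. Let $t_i$ be the neighbour of that node. The component of the interior that contains $\Cb_i$ belongs to $\Br$, so it must equal $\Cb_i$. Hence $\partial\Cb_i\subseteq\B_{t_i}$.

Both $\partial\Cb_1$ and $\partial\Cb_2$ avoid $\Cb_1\cup\Cb_2$. Apply Menger's theorem to them in $\Hg-(\Cb_1\cup\Cb_2)$. We obtain a set $\Sb$ that meets all paths between them in this graph, and disjoint paths $Q_s$, $s\in\Sb$, from $\partial\Cb_1$ to $\partial\Cb_2$ with $Q_s\cap\Sb=\{s\}$. The set $\Sb$ separates $\Cb_1$ from $\Cb_2$ in $\Hg$. Let $\A_1$ be the component of $\Hg-\Sb$ that contains $\Cb_1$, and let $\A_2=\W\setminus(\Sb\cup\A_1)$, so that $\Cb_2\subseteq\A_2$. Let $Q_s^i$ be the part of $Q_s$ from its end in $\partial\Cb_i$ to $s$. Then $Q_s^i\setminus s\subseteq\A_i$.

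For $\{i,j\}=\{1,2\}$, replace each bag $\B$ of $T_i$ by
\[
(\B\cap\A_j)\cup\{s\in\Sb:\B\cap Q_s^i\ne\emptyset\}.
\]
Since each $Q^i_s$ is connected and contains $s$, the result is a tree decomposition of $\Hg[\A_j\cup\Sb]$. No bag has grown, because the paths $Q_s^i$ are disjoint from each other and from $\A_j$. The new bag of the small node $t_i$ contains $\Sb$, so no new interior meets $\Sb$. Each new interior is thus the old one intersected with $\A_j$. It contains no member of $\Br\setminus\{\Cb_i\}$, and it does not contain $\Cb_i\subseteq\A_i$.

No edge joins $\A_1$ to $\A_2$. Joining $t_1$ to $t_2$ therefore gives a $(k,\Br)$-decomposition of $\Hg$, a contradiction.
\end{proof}

\section{Proofs}\label{apx:proofs}

We use the convention $1/0=0$. Call a function of the configuration \emph{split} if it is the product of a function that does not depend on $x$ and a function that does not depend on $y$. Products and reciprocals of split functions are split. Also, $X\ind Y\mid\Z$ holds exactly when $p_{XY\Z}$ is split.

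\begin{proof}[Proof of Proposition~\ref{prop:dag}]
We have $p_{\V}=\prod_U p_{\fa(U)}/p_{\pa(U)}$. Suppose that there is no witness of order at most $k$. Each set $\fa(U)$ or $\pa(U)$ either omits one of $X,Y$, or consists of $X$, $Y$ and at most $k$ other variables. In both cases its marginal is split. So $p_{\V}$ is split and $X\ind Y\mid\W$.

For the converse, let $\fa(U)$ be a largest family containing $X$ and $Y$. Let all variables be spins, with $p_{\V}\propto1+\frac12\prod_{U'\in\fa(U)}\vv_{U'}$. Here $U$ is a noisy parity of its parents and the other variables are independent, so the distribution factorises over the graph. Every marginal that omits a member of $\fa(U)$ is uniform. Hence every witness contains $\fa(U)\setminus\{X,Y\}$.
\end{proof}

From now on $\pr$ is Markov to the undirected graph $\G$. Let $\Z\subseteq\W$. Each component $\D$ of $\Hg-\Z$ is separated from the remaining vertices by $N(\D)\subseteq\Z\cup\{X,Y\}$. The chain rule gives
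\begin{equation}\label{eq:factor}
p_{\V}=p_{XY\Z}\prod_{\text{components }\D\text{ of }\Hg-\Z}\frac{p_{\D\cup N(\D)}}{p_{N(\D)}}.
\end{equation}
If $\D$ is not a connector, its factor does not depend on $x$ or does not depend on $y$.

\begin{proof}[Proof of Theorem~\ref{thm:class}]
(i) Fix $\vv$. For a nonempty connected set $\D\subseteq\W$, put
\[
g_{\D}=-\Delta\log\bigl(p_{\D\cup N(\D)}/p_{N(\D)}\bigr)(\vv).
\]
Define the numbers $w_{\Cb}$ by induction on size, so that for every connector $\D$
\[
g_{\D}=\sum_{\text{connectors }\Cb\subseteq\D}w_{\Cb}.
\]
This equation also holds when the connected set $\D$ is not a connector, since both sides are then zero. By \eqref{eq:factor}, $F_{\Z}(\vv)=F_{\W}(\vv)+\sum_{\D}g_{\D}$, where $\D$ runs over the components of $\Hg-\Z$. A connector avoids $\Z$ exactly when it lies in one of these components. This gives \eqref{eq:space} with $J=F_{\W}(\vv)$, which is zero if $X$ and $Y$ are not adjacent.

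(ii) Let $f$ have coefficients $J$ and $w_{\Cb}$. Each variable will be a tuple of spins, and its reference state has all spins equal to $-1$. Start with one spin at each vertex, and call those at $X$ and $Y$ the \emph{main spins} $\xi$ and $\zeta$. The distribution is proportional to the product of the following positive factors.
\begin{enumerate}
\item The factor $\exp(J\xi\zeta/4)$.
\item For each edge of $\G$ other than $XY$, the factor $\exp(\sigma\sigma')$, where $\sigma$ and $\sigma'$ are new spins stored at the two ends of the edge.
\item For each connector $\Cb$, one chain. Choose a walk $X,V_1,\dots,V_r,Y$ in $\G$ with $\{V_1,\dots,V_r\}=\Cb$, where vertices may repeat. Store a new spin $\sigma_j$ at $V_j$ for $1\le j\le r$, and put $\sigma_0=\xi$ and $\sigma_{r+1}=\zeta$. The factor is
\[
\prod_{j=0}^{r}(1+\theta_j\sigma_j\sigma_{j+1}),\qquad\text{where }|\theta_j|<1\text{ and }\prod_{j=0}^r\theta_j=\tanh(w_{\Cb}/4).
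\]
\end{enumerate}
This distribution is positive and pairwise, and hence Markov to $\G$. Its state spaces do not depend on $f$.

Different factors share only the main spins. To compute $p_{XY\Z}$, we may therefore sum out the unobserved spins in each factor separately. So $F_{\Z}$ is a sum with one term for each factor. Put $h=[\xi=\zeta=1]$, so that $\Delta(\xi\zeta/4)=h$. The first factor contributes $Jh$. A factor of the second kind involves at most one of $X$ and $Y$, and contributes nothing.

Now consider the chain of $\Cb$. If $\Z$ meets $\Cb$, then some $\sigma_j$ with $1\le j\le r$ is observed. The sum factorises at this spin into a part without $\zeta$ and a part without $\xi$, so it contributes nothing. If $\Z$ avoids $\Cb$, the sum is
\[
2^r\bigl(1+\xi\zeta\tanh(w_{\Cb}/4)\bigr)\propto\exp(w_{\Cb}\,\xi\zeta/4),
\]
which contributes $w_{\Cb}h$. Hence $F_{\Z}=f(\Z)h$.

For an edge other than $XY$, the two spins of its factor of the second kind stay dependent when all other spins are fixed. So the edge belongs to the minimal graph. The pair $XY$ belongs to it exactly when $F_{\W}=Jh$ is nonzero.

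(iii) Every zero set is realised by (ii). Conversely, by (i), the family $\{\Z:X\ind Y\mid\Z\}$ is the common zero set of finitely many functions in $\Lin$, one for each $\vv$. Take a linear combination of these functions. For each $\Z$ outside the common zero set, the coefficients for which the combination vanishes at $\Z$ form a hyperplane. Coefficients outside these finitely many hyperplanes give a single function with the required zero set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
If $\Z$ is a cut, then no component of $\Hg-\Z$ is a connector. By \eqref{eq:factor}, $p_{\V}$ is then $p_{XY\Z}$ times a split function. So $X\ind Y\mid\Z$ implies $X\ind Y\mid\W$, and $F_{\W}=F_{\Z}$ in the positive case.

For the sweep, $\Sb_i\subseteq\{U_1,\dots,U_{i-1}\}$, and $\Sb_i\cup\{X,Y\}$ separates $\Cb_i$ from all other vertices. Hence
\begin{equation}\label{eq:local}
U_i\ind\{U_1,\dots,U_{i-1}\}\setminus\Sb_i\;\bigm|\;\Sb_i\cup\{X,Y\},
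\end{equation}
and the chain rule gives
\[
p_{XYU_1\cdots U_m}=p_{XY}\prod_{i=1}^m\frac{p_{XY\Sb_iU_i}}{p_{XY\Sb_i}}.
\]
If none of the listed sets is a witness, the right side is split. Since $\{U_1,\dots,U_m\}$ is a cut, the first paragraph then gives $X\ind Y\mid\W$. In the positive case, applying $\Delta\log$ gives \eqref{eq:sweep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
(a)$\Rightarrow$(b). Apply Lemma~\ref{lem:duality} to the family of connectors, and root the decomposition at a small node. The \emph{top} of a vertex is the node nearest the root whose bag contains it. Let $U_1,\dots,U_m$ be the vertices that lie in small bags, listed by nondecreasing depth of their tops. A connected set that avoids them all lies in the interior of one free node, so it is not a connector. Thus they form a cut.

Let $t$ be the top of $U_i$, which is a small node. Let $\D$ be the set of vertices whose top is $t$ or a descendant of $t$. A vertex of $\partial\D$ shares a bag with a vertex of $\D$, but has its top strictly above $t$. So it lies in $\B_t$ and precedes $U_i$. It follows that $\Cb_i\subseteq\D$.

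Each vertex of $\Sb_i$ precedes $U_i$ and lies in $\D\cup\partial\D$. If it lies in $\D$, its top is no deeper than $t$, and so equals $t$. In both cases it lies in $\B_t\setminus U_i$. Hence $|\Sb_i|\le k-1$.

(b)$\Rightarrow$(c) is Lemma~\ref{lem:sweep}, and (c)$\Rightarrow$(d) is immediate.

For the last assertion, let $\Br$ be a bramble, and consider
\[
f(\Z)=[\Z\text{ covers }\Br]=\prod_{\Cb\in\Br}\bigl(1-[\Cb\cap\Z=\emptyset]\bigr)
=1+\sum_{\emptyset\ne\mathcal F\subseteq\Br}(-1)^{|\mathcal F|}\Bigl[\Z\cap\bigcup\mathcal F=\emptyset\Bigr].
\]
The members of $\Br$ touch pairwise, so every union $\bigcup\mathcal F$ is a connector. Thus $f\in\Lin$ and $f(\W)=1$. Theorem~\ref{thm:class}(ii) gives a positive pairwise distribution with minimal graph $\G$ whose witnesses are exactly the covers of $\Br$. Applying (d) to this distribution proves (d)$\Rightarrow$(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tw}]
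We use the theorem of \citet{st}: in a nonempty graph, the largest size of a minimum cover, over all families of pairwise touching connected sets, is the treewidth plus one. This gives (ii), because every nonempty connected set of $\Hg$ is then a connector.

For (i), add $\{X\}$ to a bramble, and also add $\{Y\}$ if $XY$ is an edge. The sets still touch pairwise in $\G$, and the minimum cover grows by one or two respectively.

For (iii), let $\Hg$ be the $m\times m$ grid. Join $X$ to the top row, $Y$ to the bottom row, and $X$ to $Y$. This graph is planar. The unions of one row and one column form a bramble. Fewer than $m$ vertices miss some row and some column, so $b(X,Y)\ge m$. The top row is a cut, so equality holds.

For (iv), bounded treewidth suffices by (i). A minor-closed class of unbounded treewidth contains every planar graph \citep{rs}, so (iii) applies to it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
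Supersets of cuts are cuts, so the first claim follows from Lemma~\ref{lem:sweep}. For the second, apply Theorem~\ref{thm:class}(ii) to $f(\Z)=1-\sum_{\Cb}[\Cb\cap\Z=\emptyset]$, where $\Cb$ runs over the inclusion-minimal connectors. A set $\Z$ that is not a cut avoids one such $\Cb$. Its superset $\W\setminus\Cb$ avoids no other, so $f(\W\setminus\Cb)=0$ and $\Z$ is not a stable witness.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:restricted}]
The condition is necessary by the last assertion of Theorem~\ref{thm:order}. Suppose that it holds. A single connector is a bramble, so $\Ob$ is a cut, and $X\dep Y\mid\Ob$ by Lemma~\ref{lem:sweep}.

Let $\G'$ be the graph on $\Ob\cup\{X,Y\}$ that joins two vertices when $\G$ has a path between them with all inner vertices in $\W\setminus\Ob$. Separation in $\G'$ implies separation in $\G$, so the marginal of $\pr$ is Markov to $\G'$. Given a bramble of $\G'$, enlarge each member by the components of $\G[\W\setminus\Ob]$ adjacent to it. The result is a bramble of $\G$ with the same intersections with $\Ob$. So $b(X,Y)\le k$ in $\G'$, and Theorem~\ref{thm:order} applied to $\G'$ gives the witness.
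\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
Given $\pr$, choose $\vv$ to maximise $|F_{\W}(\vv)|$. By Theorem~\ref{thm:class}(i), $f(\Z)=F_{\Z}(\vv)/F_{\W}(\vv)$ is feasible, so $\mu_k$ is at least the stated minimum. Theorem~\ref{thm:class}(ii) gives equality.

For $k<b(X,Y)$, Theorem~\ref{thm:order} gives $\mu_k=0$. For $k\ge b(X,Y)$, the right side of \eqref{eq:sweep} has at most $2(n-2)+1$ terms, each of order at most $k$. For $k\ge c(X,Y)$, a cut gives $\mu_k\ge1$, and the constant function $f=1$ gives $\mu_k\le1$.

In Example~\ref{ex:book}, averaging $f$ over permutations of $\W$ does not increase the objective. So we may take $f(\Z)=\varphi(|\Z|)$, where $\varphi$ is any affine function with $\varphi(m)=1$. Then $k=m\varphi(k)-(m-k)\varphi(0)$, so the objective is at least $k/(2m-k)$. The choice $\varphi(j)=(2j-k)/(2m-k)$ attains this value.
\end{proof}

\section{Correctness of SweepMB}\label{apx:correct}

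We first check that every edge has positive strength. By the Hammersley--Clifford theorem \citep{lauritzen}, $\log p_{\V}=\sum_{\A}\phi_{\A}$, where $\A$ runs over the complete subsets of $\G$, and $\phi_{\A}$ depends only on $\A$ and vanishes when a variable of $\A$ is in state $0$. Thus $F_{\W}=\sum_{\A\ni X,Y}\phi_{\A}$. For an edge $XY$, take an inclusion-minimal $\A\ni X,Y$ with $\phi_{\A}\ne0$. Then $F_{\W}(\vv)=\phi_{\A}(\vv)\ne0$ for some $\vv$ that is $0$ outside $\A$. The singletons of $\A\setminus\{X,Y\}$ form a bramble, so there are at most $k$ of them, and $\vv$ is sparse.

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Deleting $\Sb$ does not increase any bramble number, and $\pr$ conditioned on a state of $\Sb$ is positive and Markov to $\G-\Sb$. It therefore suffices to prove the following claim for $\Sb=\emptyset$, and then apply it to $\G-\Sb$ and each state of $\Sb$.

\emph{Claim.} There is an edge $XY$ between the parts for which $F_{\W}$ is a signed sum of at most $8k+7$ terms $F_{\Z}$ with $|\Z|\le2k$. The edge and the sum depend only on the graph and the partition, and the identity holds for every positive Markov distribution.

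Call a vertex \emph{marked} if it is an end of an edge between the parts. Choose a smallest set $\R$ that contains a marked vertex and has $|N(\R)|\le2k+2$. Such a set exists, since $\V$ is a candidate. Let $XY$ be an edge between the parts with $X\in\R$. Apply Lemma~\ref{lem:duality} to the connectors of this pair, and root the decomposition $T$ at a small node.

For each vertex of $N(\R)\cap\W$, select a small node whose bag contains it. If there is none, select the neighbour of the free node whose interior contains it. Close the selected nodes under lowest common ancestors, a device used by \citet{fomin}, and add the root. The resulting set $L$ consists of small nodes, and $|L|\le2(2k+2)-1+1=4k+4$. Each component of $T-L$ has one neighbour in $L$ above it. It has at most one below it, since the lowest common ancestor of two would lie in the component.

We show that $\Z^*=\bigcup_{t\in L}\B_t$ is a cut. Otherwise some component $\Cb$ of $\Hg-\Z^*$ is a connector, and it has three properties.
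\begin{itemize}
\item $|N(\Cb)|\le2k+2$. The nodes whose bags meet $\Cb$ lie in one component of $T-L$. Each vertex of $\partial\Cb$ lies both in a bag of that component and in a bag of $L$. So it lies in the bag of one of the at most two neighbours of the component.
\item $\Cb\subseteq\R\setminus X$. A vertex of $N(\R)\cap\W$ lies in $\Z^*$, or in the interior of a free node whose neighbour is in $L$. In the second case its component in $\Hg-\Z^*$ lies in that interior, and is not a connector. So $\Cb$ avoids $N(\R)$. As $\Cb$ is connected and adjacent to $X\in\R$, it lies in $\R$.
\item $\Cb$ contains a marked vertex, because a path from $X$ to $Y$ through $\Cb$ must cross between the parts.
\end{itemize}
Together these contradict the minimality of $\R$. So $\Z^*$ is a cut, and $F_{\W}=F_{\Z^*}$ by Lemma~\ref{lem:sweep}.

List $L$ by nondecreasing depth, starting with the root $t_0$. For $t\ne t_0$, let $t^-$ be its nearest proper ancestor in $L$. The path from $t$ to any earlier node passes through their lowest common ancestor, which is in $L$, and hence through $t^-$. So $\B_{t^-}\cup\{X,Y\}$ separates $\B_t$ from all earlier bags. The chain rule gives
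\[
F_{\Z^*}=F_{\B_{t_0}}+\sum_{t\in L\setminus\{t_0\}}\bigl(F_{\B_t\cup\B_{t^-}}-F_{\B_{t^-}}\bigr).
\]
This sum has $2|L|-1\le8k+7$ terms, each of order at most $2k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:find}]
We use dynamic programming in the manner of \citet{arnborg}. A \emph{piece} is a component of $\Hg-\Z$ for some $\Z\subseteq\W$ with $|\Z|\le k$. All pieces are given. If $\Cb$ is a component of $\G-\Sb$, then $N(\Cb)$ consists of those $U\in\Sb$ for which $\Cb$ is not a component of $\G-(\Sb\setminus U)$. So for each piece we can compute $\partial\Cb$ and decide whether $\Cb$ is a connector.

Call a piece $\Cb$ \emph{good} if it is not a connector, or if $|\partial\Cb|\le k-1$ and some $U\in\Cb$ makes all components of $\Hg[\Cb\setminus U]$ good. In the second case, record the first such $U$ in a fixed order of $\V$. These components are the components of $\Hg-(\partial\Cb\cup U)$ inside $\Cb$, so they are known and smaller pieces. We can thus find all good pieces in order of size, in time $n^{O(k)}$.

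A $k$-sweep $U_1,\dots,U_m$ exists by Theorem~\ref{thm:order} and the remark after it. Each component of $\Hg-\{U_1,\dots,U_i\}$ is a component of $\Hg$ or of some $\Hg-(\Sb_j\cup U_j)$, and so is a piece. For $i=m$ none of these components is a connector. Downward induction on $i$ shows that they are all good. In particular, the components of $\Hg$ are good.

The procedure starts from $\Hg$. While some component of the remaining graph is a connector, it deletes the vertex recorded for the first such component. All components stay good, so the deleted vertices form a $k$-sweep.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Put $M=(nq)^{3k+4}$, $\eta=\sqrt{3\Lambda/(N\gamma)}$ and $\rho=n\Lambda/(N\gamma)$. The bound on $N$, together with $k\ge1$ and $\alpha\le1$, gives
\begin{equation}\label{eq:const}
8\eta<\frac{\alpha}{32k}\le\tau,\qquad 4\bigl(\sqrt{2\rho}+7\rho\bigr)<\frac{\alpha}{2}.
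\end{equation}

\emph{Components.} A \emph{cell} is an event that fixes the states of between one and $3k+4$ variables. There are at most $M$ cells. Write $e(E)=\hat\pr(E)/\pr(E)-1$ for the relative error of the empirical frequency of $E$. By the multiplicative Chernoff bound, $|e(E)|>\eta$ has probability at most $2\exp(-N\gamma\eta^2/3)=2e^{-\Lambda}$. So with probability at least $1-\delta/2$, all cells have $|e(E)|\le\eta$.

On this event each estimate $\hat F_{\Sb\Z}(\vv)$ in the first loop has error at most $8\eta<\tau$. A pair in different components of $\G-\Sb$ has $F_{\Sb\Z}=0$, so it is not joined in $\Gamma_{\Sb}$. Conversely, suppose that an edge of $\G-\Sb$ leaves a component $\A$ of $\Gamma_{\Sb}$. By Lemma~\ref{lem:cross}, some edge leaving $\A$ has $\|F_{\Sb\Z}\|\ge\alpha/(8k+7)>2\tau$ for some $|\Z|\le2k$. That pair is joined in $\Gamma_{\Sb}$, a contradiction. So $\Gamma_{\Sb}$ and $\G-\Sb$ have the same components for all $|\Sb|\le k+2$.

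\emph{Odds ratios.} For each ordered pair $X,Y$, consider the sweep that \emph{find\_sweep} returns from the true components. It does not depend on the sample, and on the event above it is the sweep that the algorithm uses. Fix the pair and a sparse configuration $\vv$. Let $E_0$, $E_i'$ and $E_i$ be the cells on which $\{X,Y\}$, $\{X,Y\}\cup\Sb_i$ and $\{X,Y\}\cup\Sb_i\cup U_i$ respectively agree with $\vv$. By \eqref{eq:sweep}, $\tilde F-F_{\W}=\Delta\varepsilon$, where
\[
\varepsilon(\vv)=\log\bigl(1+e(E_0)\bigr)+\sum_{i=1}^m\Bigl(\log\bigl(1+e(E_i)\bigr)-\log\bigl(1+e(E_i')\bigr)\Bigr).
\]
We have $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$. On the event above, replacing each logarithm by its linear term thus changes $\varepsilon(\vv)$ by at most $2n\eta^2=6\rho$. The linear terms add up to the sample mean of $D=\sum_{i=0}^mD_i$, where
\[
D_0=\frac{\mathbf 1_{E_0}}{\pr(E_0)}-1,\qquad D_i=\frac{\mathbf 1_{E_i}}{\pr(E_i)}-\frac{\mathbf 1_{E_i'}}{\pr(E_i')}\quad(i\ge1).
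\]

The variable $D_i$ is a function of $X,Y,U_1,\dots,U_i$. For $i\ge1$, its conditional mean given $X,Y,U_1,\dots,U_{i-1}$ is zero by \eqref{eq:local}. So the $D_i$ have mean zero and are uncorrelated. Each satisfies $|D_i|\le1/\gamma$ and $\mathbb E D_i^2\le1/\pr(E_i)\le1/\gamma$. Hence both $|D|$ and the variance of $D$ are at most $n/\gamma$. By Bernstein's inequality, the sample mean of $D$ exceeds $\sqrt{2\rho}+\rho$ in absolute value with probability at most $2e^{-\Lambda}$.

There are at most $n^2q^2(nq)^k\le M$ choices of a pair and a sparse configuration, so these bounds all hold with probability at least $1-\delta/2$. A sparse configuration stays sparse when $x$ or $y$ is replaced by $0$. By \eqref{eq:const}, with total probability at least $1-\delta$,
\[
|\tilde F(\vv)-F_{\W}(\vv)|\le4\bigl(\sqrt{2\rho}+7\rho\bigr)<\alpha/2
\]
for all pairs and all sparse $\vv$. A non-edge has $F_{\W}=0$, and an edge has $|F_{\W}(\vv)|\ge\alpha$ for some sparse $\vv$. The algorithm therefore decides every pair correctly.
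\end{proof}

\section{Complexity of SweepMB}\label{apx:complex}

\begin{proof}[Proof of Proposition~\ref{prop:complex}]
Computing the frequencies of all cells takes $N(nq)^{O(k)}$ operations. Both loops then range over $(nq)^{O(k)}$ sets and states, and each sweep costs $n^{O(k)}$ by Lemma~\ref{lem:find}.

For the lower bound, write $n=2r+2$ and consider the Ising models
\[
\pr_{J,\beta}(x,y,u_1,\dots,u_{2r})\propto\exp\Bigl(Jxy+(x+y)\sum_{i\le r}u_i+\beta(x-y)\sum_{i>r}u_i\Bigr).
\]
Their graphs have treewidth at most $2$, so Assumption~\ref{as:bramble} holds with $k=2$ by Corollary~\ref{cor:tw}. Summing out the $u_i$ shows that $(X,Y)$ is uniform when
\[
r\,(\log\cosh2\beta-\log\cosh2)=2J .
\]
Let $\pr_0$ have $J=0$ and $\beta=1$. Let $\pr_1$ have $J=\alpha/4$ and the solution $\beta>1$ of this equation. The derivative of $\log\cosh2\beta$ exceeds $3/2$ for $\beta\ge1$, so $\beta-1\le\alpha/(3r)$.

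In both models all edges have strength at least $\alpha$. Given $X$ and $Y$, the other spins are independent, with fields of absolute value below $3$. So Assumption~\ref{as:nondeg} holds for every $\gamma\le\frac14(1+e^6)^{-10}$. The variable $X$ belongs to $\MB(Y)$ under $\pr_1$ but not under $\pr_0$.

The Kullback--Leibler divergence between spins with fields $a$ and $a'$ is at most $(a-a')^2/2$, because the second derivative of $\log\cosh$ is at most $1$. The two models have the same law of $(X,Y)$. Given $X$ and $Y$, at most $r$ fields differ, each by at most $2\alpha/(3r)$. The divergence between the models is therefore at most $2\alpha^2/(9r)$. By Pinsker's inequality, the total variation distance between the laws of two samples of size $N$ is at most $\sqrt{N\alpha^2/(9r)}$. A method that succeeds with probability at least $2/3$ under both models needs this distance to be at least $1/3$. Hence $N\ge r/\alpha^2=(n-2)/(2\alpha^2)$.
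\end{proof}

\end{document}
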